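\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\begin{document}

\title{\bf The Sample Complexity of the $T$-Central Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Sufficient dimension reduction can be aimed at a single functional $T$ of the conditional distribution, such as a quantile or the variance. The procedures proposed for a general $T$ first reduce the whole conditional distribution to a few dimensions. We determine what is possible when that reduction is inexact or does not exist and the number $p$ of normal predictors is large. For every nonconstant continuous $T$ on a compact convex class of distributions, the $T$-central subspace has a uniformly consistent estimator \textit{if and only if} $n/p\to\infty$ and $T$ has \textit{convex level sets}. If the first reduction leaves an error $\delta$, a modulus of nonconvexity of the level sets gives the minimax loss to within a factor of six. If the conditional distribution is smooth in the predictors and $n=p^K$, the loss is governed by the nonconvexity at scale $K^{-1/2}$. For a regular $T$ its limit is either zero or at least of order $1/K$. On explicit classes, a loss of $\varepsilon$ requires $O(p)$ observations for a quantile, $p^{\Theta(1/\varepsilon)}$ for the variance and the expected shortfall, $p^{\Theta(\varepsilon^{-6/5})}$ for the interquartile range, and $p^{\Theta(\varepsilon^{-2})}$ for the Bayes error.

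\section{Introduction}

Sufficient dimension reduction replaces a $p$-dimensional predictor $\X$ by a few linear combinations. The central subspace (CS; see Li 1991) retains the whole conditional distribution of the response $Y$. Smaller subspaces retain one feature of it: the mean (Cook and Li 2002), the variance (Zhu and Zhu 2009), or a quantile (Kong and Xia 2014, Christou 2019). Luo et al.\ (2014) defined the $T$-central subspace for a general functional $T$ and derived its efficient score. Christou (2019, Section 5) gave an algorithm intended for every $T$.

Both general procedures estimate the CS first and then smooth over it, so they need the CS to have low dimension. This gives up much of the reason for targeting a functional. A quantile may depend on one direction while the spread and the tails depend on all $p$. For which $T$ can the $T$-central subspace be found without reducing everything else, and what is the cost for the other functionals? High-dimensional minimax theory is available for the CS itself (Lin et al.\ 2021), but to our knowledge these questions have not been answered.

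We show that both answers are determined by the level sets $\{P:T(P)=t\}$. If they are convex, $n\gg p$ observations suffice, whatever the rest of the conditional distribution does. If they are not, no sample size suffices. For regular functionals with nonconvex level sets, smoothness in $\X$ does not restore a polynomial sample size, and we relate the exponent of $p$ to a modulus of nonconvexity. The lower bounds concern all estimators and involve no computational assumption.

Convexity of level sets is the necessary condition of Osband (1985) for $T$ to minimize an expected loss; see Gneiting (2011). Dimitriadis et al.\ (2024) showed that consistent M-estimation requires such a loss, and Noarov and Roth (2023) showed that the same condition governs multicalibration. These results restrict particular methods and give no minimax bounds. In fixed dimension, the effect of a rough mean on variance estimation was studied by Wang et al.\ (2008), Robins et al.\ (2008), and Aronow and Lopatto (2026). Balakrishnan et al.\ (2023) studied particular integral functionals when only the accuracy of a pilot estimate is known, which is the viewpoint of our Section \ref{Sec3}.

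Several ideas are borrowed. Describing a minimax risk by a modulus follows Donoho and Liu (1991). Hiding a signal by randomizing on small cells follows Ritov and Bickel (1990) and Robins and Ritov (1997). Our estimator combines the comparison of candidates in Yatracos (1985) with the refinement of partitions used in multicalibration (H\'ebert-Johnson et al.\ 2018). The role of polynomial degree when $n=p^K$ is familiar from Ghorbani et al.\ (2021).

Section \ref{Sec2} defines the problem and the moduli. Section \ref{Sec3} treats an inexact first reduction, and Section \ref{Sec4} treats smooth conditional distributions. Section \ref{Sec5} concerns the dimension of the subspace, Section \ref{Sec6} works out examples, and Section \ref{Sec7} discusses what remains open. The longer proofs are in the Appendix.

\section{The $T$-Central Subspace and Its Moduli}\label{Sec2}

Let $\X\sim\mathcal N(\mathbf 0,\mathbf I_p)$, so that the usual linearity and constant variance conditions hold. Write $P_\x$ for the distribution of $Y$ given $\X=\x$, and suppose that it belongs to a class $\cP$.

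\begin{ass}\label{A1}
$\cP$ is a convex, weakly compact set of distributions on $\R$, and $T:\cP\to\R$ is weakly continuous. The set $\cP$ is embedded in a separable Hilbert space, with norm $\|\cdot\|$, by a continuous one-to-one affine map.
\end{ass}

Such an embedding always exists; see Appendix \ref{AppA}. Natural choices are the Euclidean norm for a categorical response and the $L^2$ norm for a class of Lipschitz densities. Let $J=T(\cP)$, a compact interval.

Fix $q\ge1$ and $L>0$. By a \textit{regression} we mean a measurable map $\x\mapsto P_\x\in\cP$ such that
\begin{equation}\label{model}
T(Y|\x):=T(P_\x)=g(\B^\top\x),
\end{equation}
where $\B$ is a $p\times q$ matrix with orthonormal columns and the link $g$ is $L$-Lipschitz. The \textit{$T$-central subspace} $\mathcal S_{T(Y|\X)}$ is the orthogonal complement of the directions along which (\ref{model}) is constant. It lies in the span of $\B$, and its dimension is denoted by $d_T$.

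We judge a $p\times q$ matrix $\widehat\B$ by the information on $T(Y|\X)$ that it loses. For a class $\cM$ of regressions, put
\[
\ell(\widehat\B)=\inf_{\psi}E_\X\big|T(Y|\X)-\psi(\widehat\B^\top\X)\big|,
\qquad
R_{n,p}(\cM)=\inf_{\widehat\B}\,\sup_{\cM}\,E\,\ell(\widehat\B).
\]
The first infimum is over measurable functions. The second is over estimators based on $n$ independent observations. Limits are taken as $p\to\infty$ with $n=n(p)$, while $\cP$, $T$, $q$ and $L$ stay fixed.

We say that $T$ has \textit{convex level sets} (CLS) if every set $\{P\in\cP:T(P)=t\}$ is convex. On a convex set $\cQ$, the failure of this property at scale $\delta$ is
\begin{align*}
\omega_{\cQ}(\delta)=\sup\big\{|T((1-\lambda)P_0+\lambda P_1)-T(P_0)|:\ &P_0,P_1\in\cQ,\ T(P_0)=T(P_1),\\
&\|P_0-P_1\|\le\delta,\ 0\le\lambda\le1\big\}.
\end{align*}
We also need a version for general mixtures. Taking the supremum over pairs $(M,\bar M)$ of random elements of $\cP$, let
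\[
\Omega(\delta)=\sup\big\{E|T(M)-T(\bar M)|:\ E\{M\mid \bar M,T(M)\}=\bar M,\ \ E\|M-\bar M\|^2\le\delta^2\big\}.
\]

To interpret $\Omega$, call a probability measure $\mu$ on one level set $\{T=t\}$ a \textit{level mixture}. If $\bar P$ is its mean, put
\[
\gap(\mu)=|T(\bar P)-t|,\qquad \var(\mu)=\int\|P-\bar P\|^2\,d\mu(P).
\]
The conditional law of $M$ given $(\bar M,T(M))$ is a level mixture. Thus $\Omega(\delta)$ is the largest average gap that can be produced with average variance $\delta^2$.

Under CLS every gap is zero, because a compact convex set contains the means of the measures on it. Hence $\Omega\equiv0$. Otherwise some level mixture has a positive gap. Using it with small probability, and taking $M=\bar M$ the rest of the time, shows that $\Omega(\delta)>0$ for every $\delta>0$.

\section{Estimation after an Inexact Reduction}\label{Sec3}

\subsection{Population level}

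Fix $d\ge0$. Let $\cM_\delta$ consist of the regressions for which
\[
E\|P_\X-F(\A^\top\X)\|^2\le\delta^2
\]
for some unknown $p\times d$ matrix $\A$ with orthonormal columns and some unknown $L$-Lipschitz map $F:\R^d\to\cP$. When $\delta=0$ the CS has dimension at most $d$, which is the situation of Luo et al.\ (2014) and Christou (2019). The class $\cM_\infty$ imposes nothing beyond (\ref{model}).

For a $\sigma$-field $\cG\subseteq\sigma(\X)$, let $P_\cG=E(P_\X|\cG)$ be the distribution of $Y$ given $\cG$, and put $T(Y|\cG)=T(P_\cG)$. The next result says that a correct description of $T(Y|\X)$ stays correct, up to $\Omega$, under any further conditioning.

\begin{thm}\label{pop}
Under Assumption \ref{A1}, for every $\delta\ge0$ and $\eta>0$ there is an $\varepsilon>0$, not depending on $p$ or on the regression, with the following property. If $S$ is $\cG$-measurable with values in $J$, and
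\[
E|T(Y|\X)-S|\le\varepsilon,\qquad E\|P_\X-P_\cG\|^2\le\delta^2+\varepsilon,
\]
then $E|S-T(Y|\cG)|\le\Omega(\delta)+\eta$.
\end{thm}

\pf Otherwise take a counterexample for each $\varepsilon=1/j$. The laws of the triples $(P_\X,P_\cG,S)$ live on the compact space $\cP\times\cP\times J$, so a subsequence converges to the law of some $(M,\bar M,S)$. For every continuous real function $\psi$, the identity $E\{(P_\X-P_\cG)\psi(P_\cG,S)\}=0$ passes to the limit. Hence $E(M|\bar M,S)=\bar M$. By continuity we also have $S=T(M)$ almost surely, $E\|M-\bar M\|^2\le\delta^2$, and $E|S-T(\bar M)|\ge\Omega(\delta)+\eta$. This contradicts the definition of $\Omega$. $\blacksquare$

\subsection{Sample level - Algorithm 1}

We look for a low-dimensional description that survives all further conditioning in a large family. Let $\rho$ be the metric for weak convergence given in Appendix \ref{AppA}, and let $\pi\vee\pi'$ denote the common refinement of two partitions.

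\noindent\hrulefill

\noindent\textbf{Sample Level Algorithm 1:} Fix a degree $k\ge1$ and an integer $N$.
\begin{enumerate}
\item Let $\mathcal C_N$ be the family of partitions of $\R^p$ generated by $N$ sets $\{w_j>0\}$, where the $w_j$ are polynomials of degree at most $k$. A \textit{candidate} consists of a $p\times q$ matrix $\B'$, a partition $\pi\in\mathcal C_N$, and a $J$-valued function $s$ of $\B'^\top\x$ that is constant on the cells of $\pi$.
\item For each cell $A$ of a partition $\pi$ that contains data, let $\widehat P_A$ be an element of $\cP$ that is $\rho$-nearest to the empirical distribution of $\{Y_i:\X_i\in A\}$. Put
\[
\Lambda_n(s,\pi)=\frac1n\sum_{A\in\pi}\ \sum_{i:\X_i\in A}|s(\X_i)-T(\widehat P_A)|.
\]
\item Score each candidate by $D_n(s,\pi)=\sup_{\pi'\in\mathcal C_N}\Lambda_n(s,\pi\vee\pi')$.
\item Choose a candidate $(\widehat\B,\widehat\pi,\widehat s)$ whose score is within $1/n$ of the infimum, and report $\widehat\B$.
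\end{enumerate}
\noindent\hrulefill

To ensure measurability, we take all coefficients rational and the values of $s$ in a countable dense subset of $J$.

\begin{thm}\label{main1}
Let Assumption \ref{A1} hold and let $0\le\delta\le\infty$.
\begin{enumerate}
\item[(a)] If $n/p\to\infty$, then $\limsup R_{n,p}(\cM_\delta)\le2\Omega(\delta)$. Algorithm 1, with $k=1$ and $N$ large, comes arbitrarily close to this bound.
\item[(b)] If $\gamma<\Omega(\delta)/3$ and $L$ is large enough, then $\liminf R_{n,p}(\cM_\delta)\ge\gamma$ for every sequence $n=n(p)$, however fast it grows.
\end{enumerate}
\end{thm}

\begin{cor}\label{iff}
Let Assumption \ref{A1} hold, let $T$ be nonconstant, and let $L>0$. Then $R_{n,p}(\cM_\infty)\to0$ if and only if $T$ has convex level sets and $n/p\to\infty$.
\end{cor}

\pf See Appendix \ref{AppB2} for both statements. $\blacksquare$

\begin{rmk}
Part (a) uses the design only through $E(\mathbf v^\top\X)^2\le1$ for unit vectors $\mathbf v$, so it needs no linearity condition. Its proof also applies to vector-valued $T$. In part (b) the link does not change with $p$, yet the sample is asymptotically indistinguishable from one in which $Y$ is independent of $\X$.
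\end{rmk}

\begin{rmk}
The iteration $\boldsymbol\beta\mapsto E\{T(Y|\boldsymbol\beta^\top\X)\X\}$ of Christou (2019) cannot replace the search in Step 4. For standard normal $\X$ it returns a multiple of $\boldsymbol\beta$, so at the population level it never produces a second direction.
\end{rmk}

\section{Estimation for Smooth Conditional Distributions}\label{Sec4}

\subsection{Population level}

The regressions behind Theorem \ref{main1}(b) oscillate rapidly. We now exclude them. Let $\cM_{\rm sm}$ consist of the regressions for which $\x\mapsto P_\x$ is Lipschitz and
\begin{equation}\label{smooth}
\sum_{j=1}^p\|\partial P_\x/\partial x_j\|^2\le L^2\quad\text{for almost every }\x.
\end{equation}
For the $L^2$ norm on densities bounded above and below, (\ref{smooth}) amounts to a bound on the trace of the Fisher information of the family $\{P_\x\}$. The bound does not grow with $p$. No assumption is made on the dimension of the CS.

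We require that $T$ can be increased at a linear rate in some direction. Differentiability is not required.

\begin{ass}\label{A2}
There is a signed measure $H$ such that $\cP^-=\{P:P\pm H\in\cP\}$ is nonempty and $T$ extends to $\cP^+=\{P+vH:P\in\cP,\ |v|\le1\}$ with
\[
|T(P)-T(Q)|\le C_0\|P-Q\|,\qquad T(P+vH)-T(P)\ge c_0v,
\]
whenever $P,Q,P+vH\in\cP^+$ and $v>0$. Here $c_0$ and $C_0$ are positive constants.
\end{ass}

The assumption remains true when $H$ is replaced by a small positive multiple of itself, so $\cP^-$ and $\cP^+$ can be taken close to $\cP$. Write $\omega^\pm=\omega_{\cP^\pm}$, and define
\[
I(\delta)=\omega^+(\delta)\ \text{ if $\cP$ is finite-dimensional},\qquad
I(\delta)=\int_0^\delta\frac{\omega^+(u)}{u}\,du\ \text{ otherwise}.
\]

\begin{thm}\label{moduli}
Let Assumptions \ref{A1} and \ref{A2} hold and let $0<\delta\le1$.
\begin{enumerate}
\item[(a)] If $T$ does not have CLS then, after $H$ is replaced by a small enough multiple, $\omega^-(\delta)\ge c\delta^2$.
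\item[(b)] Every level mixture satisfies $\gap(\mu)\le C\{1+\var(\mu)/\delta^2\}I(\delta)$. Consequently $\Omega(L\delta)\le C(1+L^2)I(\delta)$.
\end{enumerate}
The multiple and the constants $c,C>0$ do not depend on $\delta$ or $\mu$.
\end{thm}

\pf See Appendix \ref{AppB3}. $\blacksquare$

\subsection{Sample level}

Let $n=\lfloor p^K\rfloor$ with $K>1$. Let $\underline R(K)$ and $\overline R(K)$ be the lower and upper limits of $R_{n,p}(\cM_{\rm sm})$. We use Algorithm 1 with degree $k=\lceil K\rceil-1$, so that polynomials take over the role of the first reduction.

\begin{thm}\label{main2}
Under Assumptions \ref{A1} and \ref{A2} there are constants $c,C>0$ such that, for all $K>1$,
\begin{equation}\label{rate}
c\,\omega^-\big(cK^{-1/2}\big)\ \le\ \underline R(K)\ \le\ \overline R(K)\ \le\ C\,I\big(K^{-1/2}\big).
\end{equation}
If $T$ has CLS, then $\overline R(K)=0$ for all $K>1$. If it does not, then $\underline R(K)\ge c/K$ for all $K>1$.
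\end{thm}

\pf See Appendix \ref{AppB4}. $\blacksquare$

\medskip
Suppose in particular that $\omega^\pm(\delta)\asymp\delta^\alpha$ as $\delta\to0$. Then the two sides of (\ref{rate}) agree, and the limiting minimax loss is of order
\[
K^{-\alpha/2}\sim(\log p/\log n)^{\alpha/2}.
\]
Equivalently, for small fixed $\varepsilon$ and all large $p$, the sample size needed for a loss of $\varepsilon$ lies between $p^{c\varepsilon^{-2/\alpha}}$ and $p^{C\varepsilon^{-2/\alpha}}$.

\section{Structural Dimension}\label{Sec5}

The modulus $\Omega$ also decides whether $d_T$ can be estimated. Call a regression \textit{$\gamma$-separated} if either $d_T=0$ or $\ell(\B')\ge\gamma$ for every matrix $\B'$ with $d_T-1$ columns. Let $\widehat d_T$ be the smallest $q'\le q$ for which the infimum of the scores in Algorithm 1, run with $q'$ columns, is at most $\gamma/2$. Put $\widehat d_T=q$ if there is none.

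\begin{cor}\label{order}
Let Assumption \ref{A1} hold. If $\gamma>2\Omega(\delta)$, $n/p\to\infty$, $k=1$ and $N$ is large enough, then $\Pr(\widehat d_T=d_T)\to1$ uniformly over the $\gamma$-separated regressions in $\cM_\delta$. If $0<\gamma<\Omega(\delta)/3$ and $L$ is large enough, then for every sequence $n(p)$ and every test of $d_T=0$ against $d_T=1$ on these regressions, the sum of the two maximal error probabilities has lower limit at least one.
\end{cor}

\pf See Appendix \ref{AppB2}. $\blacksquare$

\section{Examples}\label{Sec6}

In Examples 1--4, $\cP$ consists of the $1$-Lipschitz densities on $[0,1]$ with values in $[3/4,5/4]$, and $\|\cdot\|$ is the $L^2$ norm. Assumption \ref{A1} follows from the Arzel\`a--Ascoli theorem. Each $H$ below is scaled so that $\cP^-$ contains the uniform density and the densities in $\cP^+$ are $2$-Lipschitz with values in $[2/3,4/3]$. Quantiles are then Lipschitz on $\cP^+$. Table \ref{tab} collects the conclusions.

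\begin{table}[h!]
\caption{\label{tab}\it Orders of the modulus, the limiting loss and the sample size over $\cM_{\rm sm}$.}
\begin{center}
\begin{tabular}{l|ccc}
\hline
Functional & $\omega^\pm(\delta)$ & Loss at $n=p^K$ & Sample size for loss $\varepsilon$\\
\hline
Mean, quantile, expectile & $0$ & $0$ & $O(p)$\\
Variance, expected shortfall & $\delta^2$ & $K^{-1}$ & $p^{\Theta(1/\varepsilon)}$\\
Interquartile range & $\delta^{5/3}$ & $K^{-5/6}$ & $p^{\Theta(\varepsilon^{-6/5})}$\\
Bayes error & $\delta$ & $K^{-1/2}$ & $p^{\Theta(\varepsilon^{-2})}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\noindent\textbf{Example 1:} For the mean, a quantile or an expectile, the condition $T(P)=t$ is linear in $P$. Hence $T$ has CLS. In particular, the central quantile subspace can be estimated from $n\gg p$ observations even if the CS is all of $\R^p$.

\medskip
\noindent\textbf{Example 2:} For the variance, take $H$ proportional to $6y^2-6y+1$. This fixes the mean and raises the second moment. Mixing two laws with equal variances and means $m_0,m_1$ gives the gap $\lambda(1-\lambda)(m_0-m_1)^2$, so $\omega^+(\delta)\le\delta^2$. The densities $1\pm(2y-1)/4$ have equal variances and different means, so CLS fails. Theorem \ref{moduli}(a) gives the matching lower bound.

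\medskip
\noindent\textbf{Example 3:} The expected shortfall at level $\tau\in(0,1)$ is
\[
T(P)=\min_v\{v+E_P(Y-v)_+/(1-\tau)\},
\]
and the minimum is attained only at the $\tau$th quantile. Take $H$ proportional to $2y-1$. The objective has a bounded second derivative in $v$. The gap between two laws on one level set is therefore at most a constant times the squared difference of their quantiles, and $\omega^+(\delta)\le C\delta^2$.

Now choose a smooth $h$ with $\int h=\int(y-\tau)_+h=0$ and $\int_0^\tau h\ne0$. Along the densities $1+sh$, the objective at $v=\tau$ is constant while the quantile moves. So $T$ has a strict local maximum at $s=0$, and CLS fails.

\medskip
\noindent\textbf{Example 4:} For the interquartile range, take $H$ proportional to $\cos2\pi y$, which moves the two quartiles apart. Let $f_\lambda=f_0+\lambda h$, $0\le\lambda\le1$, be a segment in $\cP^+$ with $\|h\|\le\delta\le1$, and put $G(y)=\int_0^yh$. Then $|G|\le\delta$, and $\sup|h|\le C\delta^{2/3}$ because $h$ is Lipschitz. A quartile $y_\lambda$ has derivative $-G(y_\lambda)/f_\lambda(y_\lambda)$, which varies by at most $C\delta^{5/3}$ along the segment. Hence $\omega^+(\delta)\le C\delta^{5/3}$.

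For the reverse bound, let $G_1$ be smooth, supported in $(0,1)$, and equal to one on $[1/8,7/8]$. Let $\psi$ be smooth with compact support and $\psi(u)=u$ on $[-1,1]$. Put $r=\delta^{2/3}$ and
\[
G(y)=\delta G_1(y)+br^2\psi\{(y-3/4)/r\}.
\]
If the constant $b>0$, $\delta$ and $H$ are small, the densities $1+sG'$ with $|s|\le1$ lie in $\cP^-$, and $\|G'\|\le C\delta$. Their quartiles are $1/4-s\delta$ and $3/4-s\delta/(1+sbr)$. The interquartile range is therefore $1/2+s^2b\delta r/(1+sbr)$, which gives $\omega^-(C\delta)\ge b\delta^{5/3}/2$.

\medskip
\noindent\textbf{Example 5:} Let $Y$ take three values with probabilities $(\theta_1,\theta_2,\theta_3)$, and let $\cP=\{\theta_3\le1/3\}$ with the Euclidean norm. The Bayes error is $T=1-\max(\theta_1,\theta_2)$. It is Lipschitz and increases along $H\propto(-1,-1,2)$. The points $(0.4+u,0.4,0.2-u)$ and $(0.4,0.4+u,0.2-u)$ have the same value of $T$, and their midpoint has gap $u/2$. Hence $\omega^\pm(\delta)\asymp\delta$.

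\section{Discussion}\label{Sec7}

Passing from quantiles to a general functional changes the statistical problem. For a functional with convex level sets, a preliminary reduction to the CS is unnecessary. For any other functional some assumption on the rest of the distribution is unavoidable, and $\Omega$ measures the cost of an error in that assumption. One remedy is to target a vector with convex level sets, such as the mean with the variance, or a quantile with its expected shortfall (Fissler and Ziegel 2016). If that vector depends on few directions, Theorem \ref{main1}(a) applies with $\Omega=0$.

The results have three limitations. First, they are minimax statements as $p\to\infty$, and they give no limit distributions. Second, the two sides of (\ref{rate}) can differ if the moduli on $\cP^-$ and $\cP^+$ have different orders, or if $\cP$ is infinite-dimensional and $\omega^+$ is not comparable to a power. Third, Algorithm 1 is an exhaustive search. The low-degree lower bounds of Damian et al.\ (2025) indicate that polynomial-time methods can need more observations, even when the CS has low dimension.

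\appendix
\section{Notation and Cited Results}\label{AppA}

\noindent\textbf{Notation:} Fix continuous functions $e_1,e_2,\dots$, bounded by one, that determine weak convergence on $\R$. Put
\[
\rho(P,Q)=\sum_m2^{-m}\Big|\int e_m\,d(P-Q)\Big|.
\]
The map $P\mapsto(2^{-m}\int e_m\,dP)_m\in\ell^2$ is an embedding of the kind required in Assumption \ref{A1}.

We write $E_n$ for the sample average, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $[u]_0^1=\min\{1,\max(0,u)\}$. For a link $g$, let $\dev(g)=\min_cE|g(\mathbf Z)-c|$ with $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_q)$. For a finite partition $\pi$, identified with the $\sigma$-field that it generates, let $\Lambda(s,\pi)=E|s(\X)-T(Y|\pi)|$. Constants $c,C$ may change from line to line and never depend on $n$ or $p$.

\medskip
\noindent\textbf{Cited results}
\begin{enumerate}
\item[F1.] If a countable class of sets has VC dimension $v\ge1$ and $|e|\le1$, then $E\sup_A|(E_n-E)\{1_A(\X)e(Y)\}|\le C\sqrt{v/n}$. The intersections of $2N$ sets $\{w>0\}$ or $\{w\le0\}$, with $w$ in a vector space of dimension $D$, have VC dimension at most $C_ND$ (van der Vaart and Wellner 1996, Sections 2.6 and 2.14).
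\item[F2.] If $f:\R^p\to\R$ is Lipschitz and $f_{\le k}$ is its Hermite expansion up to degree $k$, then $E(f-f_{\le k})^2\le E|\nabla f|^2/(k+1)$. This is Parseval's identity applied to $f$ and $\nabla f$.
\item[F3.] The total variation distance between $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and $\mathcal N(\mathbf 0,\mathbf I)$ is at most $2\|\boldsymbol\Sigma-\mathbf I\|_F$. This follows from Pinsker's inequality.
\item[F4.] Let $\phi$ be continuous on a compact convex set of dimension $m$, and suppose that $|\phi\{(a+b)/2\}-\{\phi(a)+\phi(b)\}/2|\le\epsilon$ there. Then $\phi$ is uniformly within $C_m\epsilon$ of an affine function, where $C_m$ depends only on $m$ (Brudnyi and Kalton 2000).
\end{enumerate}

\section{Proof of Main Results}

\subsection{Some Lemmas}

\begin{lemma}\label{unif}
Fix $k$ and $N$. Let $\zeta_n$ be the supremum of $|\Lambda_n(s,\pi)-\Lambda(s,\pi)|$ over $\pi\in\mathcal C_{2N}$ and $J$-valued functions $s$ that are constant on the cells of $\pi$. If $p^k/n\to0$, then $E\zeta_n\to0$ uniformly over all regressions.
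\end{lemma}

\pf Given $\eta>0$, uniform continuity gives $|T(P)-T(Q)|\le\eta+C_\eta\rho(P,Q)$ on $\cP$. For a cell $A$, let $\widetilde P_A$ be the empirical distribution of its responses. Let $P_A\in\cP$ be the law of $Y$ given $\X\in A$, chosen arbitrarily if $A$ is null. Then $\rho(\widehat P_A,P_A)\le2\rho(\widetilde P_A,P_A)$, and
\[
(E_n1_A)\,\rho(\widetilde P_A,P_A)\le \xi(A):=|(E_n-E)1_A|+\sum_m2^{-m}|(E_n-E)\{1_Ae_m(Y)\}|.
\]
Summing over at most $4^N$ cells gives $\zeta_n\le\eta+4^N(2C_\eta+|J|)\sup_A\xi(A)$, where $|J|$ is the length of $J$. By F1, $E\sup_A\xi(A)\le C_N\sqrt{(p+1)^k/n}$. Since $\eta$ is arbitrary, the claim follows. $\blacksquare$

\medskip
Call a class of regressions \textit{$(k,\delta)$-approximable} if, for every $\varepsilon>0$, there are constants $m$ and $C$, not depending on $p$, with the following property. For each member there are a polynomial map $\mathbf w:\R^p\to\R^m$ of degree at most $k$ and a $C$-Lipschitz map $F:\R^m\to\cP$ such that
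\[
E|\mathbf w(\X)|^2\le C,\qquad E\|P_\X-F(\mathbf w(\X))\|^2\le\delta^2+\varepsilon.
\]

\begin{lemma}\label{upper}
Let $\cM$ be $(k,\delta)$-approximable and let $\eta>0$. For all large $N$, not depending on $p$, every regression in $\cM$ has a candidate $(\B_0,\pi_0,s_0)$ such that
\begin{equation}\label{good}
E|T(Y|\X)-s_0(\X)|\le\eta,\qquad \Lambda(s_0,\pi_0\vee\pi)\le\Omega(\delta)+\eta\quad\text{for all }\pi\in\mathcal C_N.
\end{equation}
If also $p^k/n\to0$, then Algorithm 1 satisfies $\limsup\sup_\cM E\ell(\widehat\B)\le2\Omega(\delta)+3\eta$.
\end{lemma}

\pf Take $\varepsilon\le\eta$ from Theorem \ref{pop}, and take $\mathbf w$ and $F$ for $\varepsilon/2$. Replace $\B$ and $\mathbf w$ by close approximations $\B_0$ and $\mathbf w_0$ with rational coefficients. Let $\pi_0$ be generated by cutting each coordinate of $(\B_0^\top\x,\mathbf w_0(\x))$ at the points of a grid of rational mesh $b$ in $[-1/b,1/b]$.

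By Chebyshev's inequality, this vector leaves the grid with probability at most $Cb^2$. The maps $g$ and $F$ are bounded and Lipschitz. So, for a small $b$ that does not depend on $p$, there is a function $s_0$ of the cell of $\B_0^\top\x$ with $E|T(Y|\X)-s_0|\le\varepsilon$. There is also a $\pi_0$-measurable $F_0$ with $E\|P_\X-F_0\|^2\le\delta^2+\varepsilon$. Conditional expectation minimizes the mean squared error, so the last bound holds with $P_{\pi_0\vee\pi}$ in place of $F_0$. Theorem \ref{pop} now gives (\ref{good}).

It follows that $D_n(s_0,\pi_0)\le\Omega(\delta)+\eta+\zeta_n$. The chosen candidate therefore satisfies
\[
\Lambda(\widehat s,\widehat\pi\vee\pi_0)\le D_n(\widehat s,\widehat\pi)+\zeta_n\le\Omega(\delta)+\eta+2\zeta_n+1/n.
\]
Comparing both $s_0$ and $\widehat s$ with $T(Y|\widehat\pi\vee\pi_0)$, we obtain
\[
\ell(\widehat\B)\le E_\X|T(Y|\X)-\widehat s(\X)|\le2\Omega(\delta)+3\eta+2\zeta_n+1/n.
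\]
Lemma \ref{unif} completes the proof. $\blacksquare$

\begin{lemma}\label{hide}
Fix a link $g$ and a law $\bar P\in\cP$. Suppose that for every $\B$ there is a random regression with link $g$ and matrix $\B$ such that, uniformly in $\B$,
\begin{enumerate}
\item[(i)] it belongs to $\cM$ with probability $1-o(1)$;
\item[(ii)] the unconditional law of the sample is within total variation distance $o(1)$ of $\{\mathcal N(\mathbf 0,\mathbf I_p)\otimes\bar P\}^n$.
\end{enumerate}
Then $\liminf R_{n,p}(\cM)\ge\dev(g)$.
\end{lemma}

\pf Enlarging the span of $\widehat\B$ cannot increase the loss, so we may assume that it has $q$ orthonormal columns. In the definition of $\ell$ we may clip $\psi$ to the range of $g$. If $\B^\top\X$ and $\widehat\B^\top\X$ were independent, the loss would be $\dev(g)$. By F3, for any fixed $\widehat\B$,
\begin{equation}\label{orth}
\ell(\widehat\B)\ge\dev(g)-3(\sup g-\inf g)\|\B^\top\widehat\B\|_F.
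\end{equation}
Draw $\B$ uniformly from $\lfloor p/q\rfloor$ disjoint blocks of $q$ coordinate vectors. The loss is bounded. So (i) and (ii) show that the maximal risk is at least the average loss under the product law in (ii), minus $o(1)$. Under that law $\widehat\B$ is independent of $\B$, and $E\|\B^\top\widehat\B\|_F^2\le q/\lfloor p/q\rfloor\to0$. $\blacksquare$

\begin{lemma}\label{graph}
Let Assumption \ref{A2} hold. Let $\cQ$ and $\cQ'$ be convex sets with $\cQ+[-1,1]H\subseteq\cQ'\subseteq\cP^+$, and suppose that $|T-t|\le c_0$ on $\cQ$. Then $T(Q+\phi(Q)H)=t$ defines a function $\phi:\cQ\to[-1,1]$. It is $(C_0/c_0)$-Lipschitz, has the sign of $t-T(Q)$, and satisfies
\[
c_0|\phi(Q)|\le|T(Q)-t|\le C_0\|H\|\,|\phi(Q)|.
\]
Let $\Delta(u)$ be the supremum of $|\phi\{(Q_0+Q_1)/2\}-\{\phi(Q_0)+\phi(Q_1)\}/2|$ over $Q_0,Q_1\in\cQ$ with $\|Q_0-Q_1\|\le u$. Then, with $C_1=1+C_0\|H\|/c_0$,
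\begin{equation}\label{second}
\Delta(u)\le c_0^{-1}\omega_{\cQ'}(C_1u),\qquad \Delta(u')\le(1+u'/u)^2\Delta(u)\quad\text{for all }u,u'>0.
\end{equation}
\end{lemma}

\pf The first assertions follow from the intermediate value theorem and the two inequalities in Assumption \ref{A2}.

The points $Q_i+\phi(Q_i)H$, $i=0,1$, lie in $\cQ'$ at level $t$ and are at most $C_1u$ apart. At their midpoint $T$ is therefore within $\omega_{\cQ'}(C_1u)$ of $t$. Growth along $H$ gives the first inequality in (\ref{second}).

For an integer $m$, a second difference with step $mh$ is a sum of $m^2$ second differences with step $h$ on the same segment. Hence $\Delta(mu)\le m^2\Delta(u)$, which gives the second inequality. $\blacksquare$

\subsection{Proof of Theorem \ref{main1} and Its Corollaries}\label{AppB2}

\noindent\textit{Part (a).} The class $\cM_\delta$ is $(1,\delta)$-approximable, with $\mathbf w(\x)=\A^\top\x$. The case $\delta=\infty$ is the same as $\delta=\operatorname{diam}\cP$. Apply Lemma \ref{upper}.

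\medskip
\noindent\textit{Part (b).} We may assume that $\gamma>0$, and hence that $\delta>0$. Suppose that every level mixture satisfied $\gap(\mu)\min\{1/2,\delta^2/\var(\mu)\}\le\gamma$. Then $\gap(\mu)\le\gamma\{2+\var(\mu)/\delta^2\}$, and averaging would give $\Omega(\delta)\le3\gamma$. So there are a level mixture $\mu$ and a number $\vartheta<1/2$ with
\[
\vartheta\gap(\mu)>\gamma,\qquad\vartheta\var(\mu)<\delta^2.
\]
Let $t$ be the level of $\mu$, let $\bar P$ be its mean, and put $\bar t=T(\bar P)$.

We first represent $\bar P$ at every level $t'$ between $t$ and $\bar t$. For $t'=\bar t$, let $\mu_{t'}$ be the point mass at $\bar P$. For $t'\ne\bar t$ and $M\sim\mu$, let $a=a(M,t')$ be the smallest $a\in[0,1]$ with $T\{\bar P+a(M-\bar P)\}=t'$. It exists by continuity. It is lower semicontinuous in $(M,t')$, hence measurable, and it is bounded away from zero for fixed $t'$.

Let $\mu_{t'}$ be the law of $\bar P+a(M-\bar P)$ when $M$ is reweighted by $a^{-1}/E(a^{-1})$. This is a level mixture at level $t'$. Its mean is $\bar P+E(M-\bar P)/E(a^{-1})=\bar P$, and
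\[
\var(\mu_{t'})=\frac{E(a\|M-\bar P\|^2)}{E(a^{-1})}\le\var(\mu).
\]
Since $t'\mapsto\mu_{t'}$ is a probability kernel into a compact metric space, there is a measurable $\Psi$ such that $\Psi(t',W)\sim\mu_{t'}$ when $W$ is uniform on $[0,1]$.

Choose $r$ with $\Pr(|\mathbf Z|>r)=\vartheta$, and put
\[
g(\z)=\bar t+(t-\bar t)\big[L(|\z|-r)/\gap(\mu)\big]_0^1.
\]
This link is $L$-Lipschitz, and $\bar t$ is the median of $g(\mathbf Z)$. Hence $\dev(g)>0$ for every $L$, and $\dev(g)\to\vartheta\gap(\mu)>\gamma$ as $L\to\infty$.

With independent uniform variables $W_j$, $j\in\mathbb Z$, and a width $b>0$, define
\[
P_\x=\Psi\big(g(\B^\top\x),W_{\lfloor x_1/b\rfloor}\big).
\]
Almost surely, (\ref{model}) holds for almost every $\x$. We can correct $P_\x$ on the exceptional null set without affecting the sample.

The quantity $E_\X\|P_\X-\bar P\|^2$ is a sum of independent contributions from the slabs $\{\lfloor x_1/b\rfloor=j\}$. Its mean is at most $\vartheta\var(\mu)<\delta^2$. Its variance is at most $Cb$, because each slab has probability at most $b$. So the regression lies in $\cM_\delta$, with $F\equiv\bar P$, with probability tending to one as $b\to0$.

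With probability at least $1-n^2b$, the $n$ design points fall in different slabs. Given such a design, the responses are independent with law $\bar P$. Take $b=1/(pn^2)$ and apply Lemma \ref{hide}. $\blacksquare$

\medskip
\noindent\textit{Proof of Corollary \ref{iff}.} Sufficiency is part (a) with $\Omega=0$. If CLS fails, the construction above gives $\liminf R_{n,p}(\cM_\infty)\ge\dev(g)>0$ for every $L>0$.

It remains to treat a subsequence on which $n\le C_2p$. Take a segment $P_\lambda=(1-\lambda)P_0+\lambda P_1$ on which $T$ is not constant. For every $\theta>0$ there are $0<\lambda_0<\lambda_1\le1$ with $\lambda_1\le(1+\theta)\lambda_0$ and $t_0:=T(P_{\lambda_0})\ne t_1:=T(P_{\lambda_1})$. For small $\theta$, the link $g(\z)=t_0+(t_1-t_0)[\,|\z|-1]_0^1$ is $L$-Lipschitz. Realize it by a regression with values in $\{P_\lambda:\lambda_0\le\lambda\le\lambda_1\}$.

Draw $\B$ from the uniform distribution on orthonormal frames. The joint law of $\B$ and the sample has density at most $(1+\theta)^n$ with respect to the law under which the responses are independent of $\B$ and of the design, with distribution $P_{\lambda_0}$. Concentration on the sphere gives, for orthonormal $\widehat\B$,
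\[
\Pr(\|\B^\top\widehat\B\|_F>\epsilon)\le(1+\theta)^{C_2p}\,2q^2\exp\{-p\epsilon^2/(2q^2)\}.
\]
The ratio $\dev(g)/(\sup g-\inf g)$ depends only on $q$. Take $\epsilon$ equal to one sixth of this ratio, and then take $\theta$ so small that the bound tends to zero. By (\ref{orth}), the lower limit of the risk along the subsequence is at least $\dev(g)/2>0$. $\blacksquare$

\medskip
\noindent\textit{Proof of Corollary \ref{order}.} Choose $\eta$ with $\Omega(\delta)+2\eta<\gamma/2$. Apply Lemma \ref{upper} with $\B$ a basis of $\mathcal S_{T(Y|\X)}$. The resulting candidate has $d_T$ columns and score at most $\Omega(\delta)+\eta+\zeta_n$. A candidate $(\B',\pi,s)$ with fewer columns has $E|s-s_0|\ge\gamma-\eta$, so (\ref{good}) gives
\[
D_n(s,\pi)\ge\Lambda(s,\pi\vee\pi_0)-\zeta_n\ge\gamma-\Omega(\delta)-2\eta-\zeta_n.
\]
Lemma \ref{unif} proves the first assertion.

For the second, use the construction of part (b) with $q=1$. Its regressions have $d_T=1$, and they are $\gamma$-separated because $\dev(g)>\gamma$. Their mixture is within $o(1)$ of the law of a sample from $P_\x\equiv\bar P$, which has $d_T=0$. $\blacksquare$

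\subsection{Proof of Theorem \ref{moduli}}\label{AppB3}

\noindent\textit{Part (a).} If CLS fails, there is a segment in $\cP$ on which an interior value of $T$ is above both end values, or below both. The two cases are symmetric, so assume the first.

Take $P^\circ\in\cP^-$ and mix every point of the segment with $P^\circ$, giving $P^\circ$ a small weight $\theta$. By continuity, the new segment $Q_s$, $0\le s\le1$, still has an interior value above both end values. Also $Q_s\pm\theta H\in\cP$. After $H$ is replaced by $\theta H/2$ or any smaller multiple, we have $Q_s+[-1,1]H\subseteq\cP^-$.

Let $s_0\in(0,1)$ be the smallest maximizer of $T(Q_s)$, and put $t=T(Q_{s_0})$. For small $b$, Lemma \ref{graph} applies with $\cQ=\{Q_s:|s-s_0|\le b\}$ and $\cQ'=\cP^-$. We have
\[
\phi(Q_{s_0-b})>0,\qquad\phi(Q_{s_0})=0,\qquad\phi(Q_{s_0+b})\ge0.
\]
Hence $\Delta(\operatorname{diam}\cQ)>0$. The second inequality in (\ref{second}) gives $\Delta(u)\ge cu^2$ for $u\le1$. The first then gives $\omega^-(\delta)\ge c\delta^2$.

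\medskip
\noindent\textit{Part (b).} Under CLS there is nothing to prove. Otherwise part (a) gives $\omega^+(u)\ge\omega_\cP(u)\ge cu^2$ for $u\le1$, and so $I(\delta)\ge c\delta^2$. Let $\mu$ have level $t$, mean $\bar P$ and variance $\sigma^2$. It is enough to show that
\begin{equation}\label{goal}
\gap(\mu)\le C\sigma^2+C(1+\sigma^2/\delta^2)I(\delta).
\end{equation}

Put $r=c_0/(2C_0)$. If $\sigma>r/2$, then $\gap(\mu)\le C_0\sigma\le C\sigma^2$. Suppose that $\sigma\le r/2$. The convex set $\cQ=\{Q\in\cP:\|Q-\bar P\|\le r\}$ has $\mu(\cQ)\ge3/4$. In particular it meets the level $t$, so $|T-t|\le c_0$ on $\cQ$. Let $\phi$ be given by Lemma \ref{graph} with $\cQ'=\cP^+$.

Let $M$ have the law $\mu$ conditioned on $\cQ$, and put $Q_*=EM$. Then $\phi(M)=0$, $\|Q_*-\bar P\|\le2\sigma^2/r$, and $E\|M-Q_*\|^2\le2\sigma^2$. Thus $\gap(\mu)\le C\sigma^2+C|\phi(Q_*)|$, and it remains to bound $|\phi(Q_*)|$.

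Let $M_j$ be the average of $2^j$ independent copies of $M$, and let $M_j'$ be an independent copy of $M_j$. Then $E\|M_j-M_j'\|^2\le2^{2-j}\sigma^2$, and $(M_j+M_j')/2$ has the law of $M_{j+1}$. Applying (\ref{second}) with $u=2^{-(j+1)/2}\delta/C_1$ gives
\[
|E\phi(M_{j+1})-E\phi(M_j)|\le E\Delta(\|M_j-M_j'\|)\le C(1+\sigma^2/\delta^2)\,\omega^+(2^{-(j+1)/2}\delta).
\]
We have $E\phi(M_0)=0$ and $E\phi(M_j)\to\phi(Q_*)$. Since $\omega^+$ is nondecreasing, summing over $j$ gives
\[
|\phi(Q_*)|\le C(1+\sigma^2/\delta^2)\int_0^\delta\frac{\omega^+(u)}u\,du.
\]
This proves (\ref{goal}) when $\cP$ is infinite-dimensional.

Now let $\cP$ be finite-dimensional. Put $u=\delta/C_1$ and $\cQ_j=\{Q\in\cQ:\|Q-Q_*\|\le2^ju\}$. By F4 and (\ref{second}), there are affine functions $A_j$ with $|\phi-A_j|\le C4^j\Delta(u)$ on $\cQ_j$.

For $l\ge j$, contracting $\cQ_l$ toward $Q_*$ by the factor $2^{j-l}$ maps it into $\cQ_j$. So an affine function bounded by $\beta$ on $\cQ_j$ is bounded by $2^{l-j+1}\beta$ on $\cQ_l$. Apply this to $A_{j+1}-A_j$ and sum over $j<l$. We get $|\phi-A_0|\le C4^l\Delta(u)$ on $\cQ_l$, that is,
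\[
|\phi(Q)-A_0(Q)|\le C\Delta(u)(1+\|Q-Q_*\|^2/u^2)\quad\text{for all }Q\in\cQ.
\]
Since $EA_0(M)=A_0(Q_*)$ and $\phi(M)=0$, it follows that $|\phi(Q_*)|\le C(1+\sigma^2/\delta^2)\omega^+(\delta)$. This proves (\ref{goal}).

The bound on $\Omega$ follows by averaging over the conditional laws in its definition. $\blacksquare$

\subsection{Proof of Theorem \ref{main2}}\label{AppB4}

In this proof, constants without a subscript $j$ do not depend on $K$.

\medskip
\noindent\textit{Upper bound.} Let $k=\lceil K\rceil-1$, so that $p^k/n\to0$ and $k+1\ge K$. Given $\varepsilon>0$, compactness gives an orthogonal projection $\Pi$ of finite rank $m$ with $\|P-\Pi P\|^2\le\varepsilon$ on $\cP$. Identify its range with $\R^m$, and let $\mathbf w$ be the Hermite expansion of $\x\mapsto\Pi P_\x$ up to degree $k$. Then $E|\mathbf w|^2\le\sup_\cP\|P\|^2$. By F2 and (\ref{smooth}),
\[
E\|P_\X-\mathbf w(\X)\|^2\le\varepsilon+L^2/K.
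\]
Let $F$ be the nearest-point projection onto $\cP$. It is $1$-Lipschitz and does not increase this error. Hence $\cM_{\rm sm}$ is $(k,LK^{-1/2})$-approximable, and Lemma \ref{upper} gives $\overline R(K)\le2\Omega(LK^{-1/2})$. This vanishes under CLS. In general it is at most $CI(K^{-1/2})$, by Theorem \ref{moduli}(b).

\medskip
\noindent\textit{Lower bound, Step 1: a Lipschitz family of level mixtures with a common mean.} Let $\delta=c_1K^{-1/2}$, where the small constant $c_1$ is fixed in Step 3. We may assume that $\omega^-(\delta)>0$.

Choose $P_0,P_1\in\cP^-$ at a common level $t$, with $\|P_0-P_1\|\le\delta$, such that the points $P_u=(1-u)P_0+uP_1$ satisfy
\[
\eta:=\max_{0\le u\le1}|T(P_u)-t|\ge\omega^-(\delta)/2.
\]
Let $\lambda\in(0,1)$ attain the maximum. Replacing $(T,H)$ by $(-T,-H)$ if necessary, assume that $T(P_\lambda)=t+\eta$. For small $c_1$ we have $2\eta\le2C_0\delta\le c_0$.

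For $|t'-t|\le\eta$ and $u\in[0,1]$, define $\phi(t',u)$ by $T(P_u+\phi(t',u)H)=t'$. As in Lemma \ref{graph}, $|\phi|\le2\eta/c_0\le1$, so these points lie in $\cP$. Moreover $\phi$ is $C\delta$-Lipschitz in $u$, and its difference quotients in $t'$ lie between $1/(C_0\|H\|)$ and $1/c_0$.

Let $\xi$ be standard normal and put $U(\xi)=[(\xi-\xi_0)/b]_0^1$. Here $b\in(0,1)$ is a small constant, and $\xi_0$ is chosen so that $EU(\xi)=\lambda$. Note that $\Pr\{0<U(\xi)<1\}\le b$. For $a\in[0,1]$, define $\kappa(a)\in[t-\eta,t+\eta]$ by
\begin{equation}\label{kappa}
E\,\phi\big(\kappa(a),\ \lambda+a\{U(\xi)-\lambda\}\big)=0.
\end{equation}
There is a unique solution, because $\phi$ is strictly increasing in $t'$ and $\phi(t-\eta,\cdot)\le0\le\phi(t+\eta,\cdot)$. The bounds on $\phi$ show that $\kappa$ is $C\delta$-Lipschitz. Clearly $\kappa(0)=t+\eta$. Since $T(P_0)=T(P_1)=t$, we also have
\[
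E\phi(t+\eta/2,U(\xi))\ge\frac{(1-b)\eta}{2C_0\|H\|}-\frac{2b\eta}{c_0}>0
\]
for a value of $b$ that depends only on $c_0$, $C_0$ and $\|H\|$. Therefore $\kappa(1)<t+\eta/2$.

Put $a(\z)=[\,|\z|-1]_0^1$ and $g(\z)=\kappa(a(\z))$. The events $a(\mathbf Z)=0$ and $a(\mathbf Z)=1$ have positive probabilities that depend only on $q$, so $\dev(g)\ge c\eta$. For $v\in[0,1]$, define
\[
\Gamma(\z,v)=P_u+\phi(g(\z),u)H,\qquad u=\lambda+a(\z)(v-\lambda).
\]
Both $g$ and $\Gamma$ are $C\delta$-Lipschitz, and $\Gamma$ takes its values in the intersection of $\cP$ with a plane. By construction and (\ref{kappa}),
\begin{equation}\label{family}
T(\Gamma(\z,v))=g(\z),\qquad E\,\Gamma(\z,U(\xi))=P_\lambda\qquad\text{for all }\z\text{ and }v.
\end{equation}

\medskip
\noindent\textit{Step 2: a Lipschitz function that looks like independent noise.} Let $j=\lfloor2K\rfloor+1\le3K$. Let $\mathbf G$ be a tensor of order $j$ on $\R^p$ with independent standard normal entries, and put
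\[
h(\x)=\big\langle\mathbf G,(\x/|\x|)^{\otimes j}\big\rangle.
\]
Given the design, the vector $(h(\X_i))_{i\le n}$ is centered normal with covariances $\Sigma_{il}=\{\X_i^\top\X_l/(|\X_i||\X_l|)\}^j$. A coordinate of a uniform unit vector has $2j$th moment at most $C_jp^{-j}$. Hence
\begin{equation}\label{indep}
E\|\boldsymbol\Sigma-\mathbf I_n\|_F^2\le C_jn^2p^{-j}\to0.
\end{equation}

A union bound over $1/(2j)$-nets of the sphere shows that, with probability tending to one, $|\langle\mathbf G,\mathbf v_1\otimes\dots\otimes\mathbf v_j\rangle|\le C_j\sqrt p$ for all unit vectors $\mathbf v_1,\dots,\mathbf v_j$. Call this event $\mathcal E$. The first two derivatives of $\x/|\x|$ have operator norms at most $1/|\x|$ and $C/|\x|^2$. So on $\mathcal E$, for large $p$, the Hessian of $h$ has operator norm at most $C_jp^{-1/2}\le1$ throughout $\{|\x|^2\ge p/4\}$.

Let $\mathcal D=\{\x:|\x|^2>p/2,\ |\nabla h(\x)|<2\sqrt j\}$. Suppose that $\mathcal E$ holds, that $p$ is large, and that $\x,\x'\in\mathcal D$ satisfy $|\x-\x'|\le1$. The segment between them stays in $\{|\x|^2\ge p/4\}$, so Taylor's formula gives $|h(\x)-h(\x')|\le3\sqrt j\,|\x-\x'|$. For points farther apart we use $0\le U\le1$. Thus $U\circ h$ is $(3\sqrt j/b)$-Lipschitz on $\mathcal D$.

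By McShane's extension theorem, there is a function $V:\R^p\to[0,1]$ with the same Lipschitz constant that equals $U\circ h$ on $\mathcal D$. Off $\mathcal E$, put $V=U\circ h$.

For fixed $\x$, the gradient $\nabla h(\x)$ is centered normal with covariance $j|\x|^{-2}(\mathbf I_p-\x\x^\top/|\x|^2)$. So $|\x|^2|\nabla h(\x)|^2/j$ has the $\chi^2_{p-1}$ distribution. Chi-square tail bounds give $\Pr(\X_i\notin\mathcal D)\le2e^{-cp}$. Since $n\le p^K$, with probability tending to one we have $V(\X_i)=U(h(\X_i))$ for every $i\le n$.

\medskip
\noindent\textit{Step 3: conclusion.} Put $P_\x=\Gamma(\B^\top\x,V(\x))$. By (\ref{family}), equation (\ref{model}) holds with link $g$. On $\mathcal E$, the map $\x\mapsto P_\x$ is $C\delta\sqrt j$-Lipschitz and its derivative has rank at most two. Hence the sum in (\ref{smooth}) is at most $C\delta^2j\le Cc_1^2$. Choose $c_1$ so that this is at most $L^2$ and $g$ is $L$-Lipschitz. Then condition (i) of Lemma \ref{hide} holds.

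Replace $V(\X_i)$ by $U(h(\X_i))$, and then replace the $h(\X_i)$ by independent standard normal variables. By Step 2, (\ref{indep}) and F3, this changes the law of the sample by $o(1)$ in total variation, uniformly in $\B$. After these replacements, (\ref{family}) shows that the responses are independent of the design and of each other, with law $P_\lambda$. So condition (ii) holds as well, and
\[
\underline R(K)\ge\dev(g)\ge c\,\omega^-(c_1K^{-1/2}).
\]
This proves (\ref{rate}).

Finally, suppose that CLS fails. The risk does not depend on $H$, so we may use the multiple of $H$ given by Theorem \ref{moduli}(a). The last display then gives $\underline R(K)\ge c/K$. $\blacksquare$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aronow, P.\,M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
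\item Balakrishnan, S., Kennedy, E.\,H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Brudnyi, Y.\,A. and Kalton, N.\,J. (2000). Polynomial approximation on convex subsets of $\R^n$. \textit{Constr. Approx.} 16.
\item Christou, E. (2019). Central quantile subspace. arXiv:1906.00694.
\item Cook, R.\,D. and Li, B. (2002). Dimension reduction for conditional mean in regression. \textit{Ann. Statist.} 30.
\item Damian, A., Lee, J.\,D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\item Dimitriadis, T., Fissler, T. and Ziegel, J. (2024). Characterizing M-estimators. \textit{Biometrika} 111.
\item Donoho, D.\,L. and Liu, R.\,C. (1991). Geometrizing rates of convergence, II. \textit{Ann. Statist.} 19.
\item Fissler, T. and Ziegel, J.\,F. (2016). Higher order elicitability and Osband's principle. \textit{Ann. Statist.} 44.
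\item Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. \textit{Ann. Statist.} 49.
\item Gneiting, T. (2011). Making and evaluating point forecasts. \textit{J. Amer. Statist. Assoc.} 106.
\item H\'ebert-Johnson, \'U., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \textit{Proc. ICML}.
\item Kong, E. and Xia, Y. (2014). An adaptive composite quantile approach to dimension reduction. \textit{Ann. Statist.} 42.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \textit{J. Amer. Statist. Assoc.} 86.
\item Lin, Q., Li, X., Huang, D. and Liu, J.\,S. (2021). On the optimality of sliced inverse regression in high dimensions. \textit{Ann. Statist.} 49.
\item Luo, W., Li, B. and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. \textit{Ann. Statist.} 42.
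\item Noarov, G. and Roth, A. (2023). The statistical scope of multicalibration. \textit{Proc. ICML}.
\item Osband, K. (1985). \textit{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley.
\item Ritov, Y. and Bickel, P.\,J. (1990). Achieving information bounds in non and semiparametric models. \textit{Ann. Statist.} 18.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \textit{IMS Collections} 2.
\item Robins, J.\,M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \textit{Stat. Med.} 16.
\item van der Vaart, A.\,W. and Wellner, J.\,A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\item Wang, L., Brown, L.\,D., Cai, T.\,T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \textit{Ann. Statist.} 36.
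\item Yatracos, Y.\,G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \textit{Ann. Statist.} 13.
\item Zhu, L.-P. and Zhu, L.-X. (2009). Dimension reduction for conditional variance in regressions. \textit{Statist. Sinica} 19.
\end{list}

\end{document}
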